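# Compression forces disentanglement in holographic reduced representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders whose latent is a holographic reduced representation (HRR), that is, a sum of bound symbol-value pairs, have been observed to separate factors of variation without labels. No identifiability theorem accounts for this, and known guarantees for other models constrain the decoder, constrain the latent distribution, or use supervision. In this paper, we show that for HRR latents a parameter count is enough. Let data with $m$ discrete factors of $k\ge7$ values each be generated by an HRR model with an *arbitrary* analytic decoder and $P\le k^m/4$ parameters. For almost every value of these parameters, every autoencoder of the same architecture that reconstructs the data stores exactly one factor in each slot. Polynomially many unlabeled examples in $P$ suffice, even when they are an exponentially small fraction of the $k^m$ combinations. The result extends to unequal factor sizes and dependent factors, and it yields generalization to unseen combinations. The threshold on $P$ is optimal up to a constant factor, and the theorem fails if bundling is replaced by concatenation. The proof turns an entangled solution into an approximate symmetry that moves very few examples, which a small model cannot have.

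## 1 Introduction

Disentangled representation learning seeks to recover the factors that generated a dataset. Without inductive biases on both model and data this is impossible [1], so the basic question is which biases suffice. Discrete compositional latents are among the most successful in practice [2]. Velasquez Olivera, Thomas and Saad [3] recently obtained strong results with an autoencoder whose latent is an HRR [4]. Their theory concerns the noise and capacity of unbinding and does not involve the generative factors. They leave open a connection to identifiability, as well as generalization to unseen factor combinations.

Existing identifiability theory does not settle either question. One line of work assumes auxiliary variables [5], Gaussian mixture latents [6, 7], or axis-aligned jumps in the latent density [8]. Another restricts how factors interact in the decoder, through additivity [9], bounded interaction order [10], orthogonal Jacobians [11], or a sparse measurement model [12]. Gutheil et al. [13] identify categorical factors with a bottleneck of matching shape, but use supervised tasks with a linear readout. In an HRR autoencoder, the latent takes finitely many values, the decoder mixes all slots at all orders, and there are no labels.

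The closest mathematical precedent lies in rigidity theory, where generic point configurations are recovered from unlabeled distances [14] and graphs are recovered from their matroids [15]. From this literature we take the idea that matching generic unlabeled measurements forces Jacobian ranks to match. As in [16], we allow a null set of exceptional parameters. Our approach was suggested by the maximality of wreath products in symmetric and alternating groups [17]. That theorem does not handle sampled data or unequal factor sizes, and we do not use it. We prove a stability theorem instead, using Bochert's classical commutator estimate [18] and Barrington's commutator construction [19].

Our main contribution is a proof that a bundled discrete latent is identifiable whenever the model is small relative to the number of factor combinations. To our knowledge, this is the first unsupervised guarantee for discrete factors that holds for every analytic decoder architecture. Specifically:

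- We prove that polynomially many unlabeled examples force exact disentanglement (Theorem 1). A separate argument covers complete datasets with as few as three values per factor (Theorem 2).
- We deduce generalization to unseen combinations and tolerance to small errors (Corollaries 1 and 2).
- We show that the parameter bound, the bound on the learner's size, and bundling are each needed (Proposition 1).

## 2 Preliminaries of HRR models

HRRs bind vectors in $\mathbb R^d$ by circular convolution $\otimes$ and bundle them by addition. Fix symbols $\mathbf s_1,\dots,\mathbf s_m$ with no zero Fourier coefficient, so that binding with each is invertible. Gaussian symbols have this property almost surely.

Let $\Omega=[k_1]\times\dots\times[k_m]$ be the set of factor combinations, with uniform measure $\mu$. An **HRR model** on $\Omega$ is a family

$$
F_u(\theta)=g\Big(\mathbf w,\ \sum_{i=1}^m \mathbf s_i\otimes \mathbf v_{i,u_i}\Big)\in\mathbb R^n,\qquad u\in\Omega .
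$$

The parameter $\theta\in\mathbb R^P$ consists of the decoder weights $\mathbf w$ and all value vectors $\mathbf v_{i,a}\in\mathbb R^d$, so $P\ge\sum_i k_i$. The decoder $g$ is any real analytic map that is not constant in its second argument. This includes networks of any depth built from linear layers, convolutions, softmax attention, and tanh, sigmoid, GELU or SiLU units.

For $S\subseteq\Omega$, let $r(S)$ be the maximal rank of the Jacobian of $F_S=(F_u)_{u\in S}$. The **dimension** $\dim F=r(\Omega)\le P$ is the effective number of parameters.

We give each slot its own codebook, whereas [3] shares one codebook $\mathbf c_1,\dots,\mathbf c_k$. The shared version reduces to ours when $d\ge mk$ and the decoder starts with a learned linear layer. In that case the vectors $\mathbf s_i\otimes\mathbf c_a$ are generically independent, so their images under this layer are free parameters.

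## 3 Identifiability of HRR latents

### 3.1 Learning problem

An HRR model $F$ generates the examples $F_u(\theta)$ for $u\in S$. The learner sees these vectors but not their indices. It uses an HRR model $F'$ on the same $\Omega$, which may have its own symbols, latent dimension and decoder. The basic case is $F'=F$.

A **fit** of $S$ is a code assignment $e:S\to\Omega$ and a parameter $\theta'$ such that

$$
F'_{e(u)}(\theta')=F_u(\theta)\qquad\text{for all }u\in S .
$$

Every autoencoder with zero reconstruction error gives a fit, whatever its encoder, unbinding, denoising and quantization steps are.

A **relabeling** is a map $\omega(u)_j=\sigma_j(u_{i(j)})$, where $j\mapsto i(j)$ permutes the slots and each $\sigma_j:[k_{i(j)}]\to[k_j]$ is a bijection. Relabelings form a group $\operatorname{Aut}(\Omega)$. A fit is **disentangled** if $e$ is the restriction of a relabeling. We call $S$ **identifying** if, for Lebesgue almost every $\theta$, every fit of $S$ is disentangled. No genericity is assumed of $\theta'$.

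### 3.2 Disentanglement from a parameter count

Write $\kappa=\min_i k_i$ and $\rho=\log(\max_i k_i)/\log\kappa$. For equal factor sizes, $\rho=1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $F$ have $P$ parameters, and suppose that*

$$
\kappa\ge7,\qquad 4P\le\kappa^m,\qquad \dim F'\le\dim F .
$$

*Let $\beta\in(0,1)$, and let $S_0$ consist of $N\ge P^{C\rho}\log(2/\beta)$ independent uniform draws from $\Omega$. With probability at least $1-\beta$, every $S\supseteq S_0$ is identifying, and the relabeling can be chosen to depend only on $e|_{S_0}$. In particular, $\Omega$ is identifying.*

*Proof outline.* There are four steps.

1. A fit of generic data preserves the rank $r$ of every subset.
2. The codes of the sample extend to a bijection of $\Omega$ that preserves ranks on most small sets. Swapping two values of a learned slot is therefore an approximate symmetry of $r$.
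3. If such a swap is far from every swap of true values, repeated commutators produce an approximate symmetry that moves a small but non-negligible fraction of a sub-grid.
4. This is impossible, because the unmoved examples already determine the ranks that detect each factor value.

Appendices A and B give the full proof.

**Model size.** When $P$ is polynomial in $m$ and the factor sizes are bounded, the sample is an exponentially small part of $\Omega$. A learner with $\dim F'<\dim F$ has no fit of $\Omega$ for almost every $\theta$ (Lemma 2). Theorem 1 thus says that the smallest models able to reconstruct the data are disentangled.

**Dependent factors.** Suppose the factors have a joint law $\nu\ge\lambda\mu$ with $\lambda>0$. Each draw from $\nu$ can be generated as a uniform draw with probability $\lambda$. Hence $\lceil2N/\lambda\rceil$ draws contain $N$ uniform ones, except with probability $e^{-N/4}$. Since the theorem covers all supersets of $S_0$, it applies to such data.

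### 3.3 Factors with few values

For complete datasets with equal factor sizes, the bound $\kappa\ge7$ can be lowered at the price of stronger compression.

**Theorem 2.** *Let $k_1=\dots=k_m=k\ge3$. If $(P^2+1)^2<(k-1)^{m/3-1}$ and $\dim F'\le\dim F$, then $\Omega$ is identifying.*

*Proof outline.* Apply all symmetries of $r$ to a set $\{u:u_i=a\}$. The resulting family has small sign-rank, so Forster's bound [20] confines it to functions of low interaction order. This forces the symmetries to preserve Hamming adjacency. Appendix B.6 gives the full proof.

## 4 Consequences and analysis

### 4.1 Generalization to unseen combinations

Let $d_{\mathrm{VC}}$ be the VC dimension of the family of graphs $\{(u,F'_u(\theta')):u\in\Omega\}$ as $\theta'$ varies. For sigmoid or tanh networks it is polynomial in the network size [21].

**Corollary 1.** *In Theorem 1, suppose also that $N\ge(Pd_{\mathrm{VC}}+P\log P+\log(1/\beta))/\varepsilon$. For almost every $\theta$, with probability at least $1-2\beta$, every fit $(e,\theta')$ of $S_0$ has a relabeling $\omega$ extending $e$ such that:*

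1. *$F'_{\omega(u)}(\theta')=F_u(\theta)$ for all but an $\varepsilon$ fraction of $u\in\Omega$;*
2. *for every $u\notin S_0$, no code other than $\omega(u)$ decodes to $F_u(\theta)$.*

*Proof.* Part 2 is Theorem 1 with $S=S_0\cup\{u\}$. For part 1, there are at most $P!$ relabelings. For each, Sauer's lemma bounds the number of possible agreement sets by $(|\Omega|+1)^{d_{\mathrm{VC}}}\le e^{Pd_{\mathrm{VC}}}$. A set of measure below $1-\varepsilon$ contains the sample with probability at most $e^{-\varepsilon N}$. A union bound finishes the proof. ∎

### 4.2 Robustness to small errors

**Corollary 2.** *Let $S$ be identifying, and restrict $\theta'$ to a compact set. For almost every $\theta$ there is $t>0$ such that $e$ is the restriction of a relabeling whenever $\max_{u\in S}\|F'_{e(u)}(\theta')-F_u(\theta)\|<t$.*

*Proof.* There are finitely many other assignments $e$. For each, the attainable reconstructions form a compact set that misses $F_S(\theta)$. ∎

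The tolerance $t$ may be split between observation noise and reconstruction error.

### 4.3 Necessity of the hypotheses

**Proposition 1.**

1. *There is an HRR model $F=F'$ with $P=|\Omega|+\sum_i k_i$ in which every bijection $e$ of $\Omega$ is part of a fit, for every $\theta$.*
2. *For every $F$ and every bijection $e$, some HRR learner with $\dim F'\le\dim F+\sum_i k_i$ has a fit with codes $e$, for every $\theta$.*
3. *If slots are concatenated instead of bundled, Theorem 1 fails for all equal sizes $k\ge7$ and all $m\ge3$, even with $F'=F$.*

*Proof.* For parts 1 and 2, the learner has $d=1$ and chooses values whose bundles $z_u$ are distinct.

(1) Let $g$ be a general polynomial of degree $|\Omega|-1$, and interpolate.

(2) Let $\ell_u$ be the Lagrange polynomials for the nodes $z_u$. Use the decoder $g'(\theta,z)=\sum_u\ell_{e(u)}(z)F_u(\theta)$, with weights $\theta$.

(3) Use scalar slots and the decoder $(p_{\mathbf w}(z_1,z_2),z_3,\dots,z_m)$, where $p_{\mathbf w}$ is a general polynomial of degree below $k$ in each variable. Then $P=k^2+mk\le k^m/4$. By interpolation, every permutation of $[k]^2$ acting on the first two slots gives a fit. ∎

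Part 1 shows that, for equal sizes, the threshold on $P$ is sharp up to a constant factor. Part 3 isolates the role of bundling. A decoder that sees only a sum cannot reserve its capacity for one pair of slots, so any freedom to entangle two slots spreads to all of them.

## 5 Discussion

We have shown that three ingredients suffice for unsupervised disentanglement of generic data: discrete values with free embeddings, interchangeable slots, and a model that is no larger than necessary and too small to memorize. HRR latents supply the first two. The proof uses binding only through its invertibility and makes no use of the statistics of unbinding noise, so it applies equally to any sum of learned embeddings. Natural next steps are binary factors, learners with spare slots, and the optimal exponent in the sample size.

## A Properties and structure of the rank function

A **slice** is a set $\{u:u_i=a\}$. A **box** is a nonempty product $Q=\prod_iQ_i\subseteq\Omega$, with uniform measure $\mu_Q$. Let $W=\prod_i\operatorname{Sym}([k_i])$. A **swap** is an element of $W$ that transposes two values of one slot $i$, and its **size** is $k_i$.

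By analyticity, at almost every $\theta$ all the maximal ranks $r(S)$ are attained at once. At such a $\theta$, $r(S)$ is the dimension of the sum of the row spaces of the Jacobians $J_u$ of $F_u$, over $u\in S$. Define

$$\operatorname{cl}(S)=\{u:r(S\cup\{u\})=r(S)\}.$$

We call $S$ **closed** if $\operatorname{cl}(S)=S$, and we say that $S$ **spans** $Q$ if $Q\subseteq\operatorname{cl}(S)$. The learner has its own $r'$ and $\operatorname{cl}'$. Throughout, $r'(\Omega)\le r(\Omega)\le P$.

### A.1 Combinatorial properties

**Lemma 1.** *Both $r$ and $r'$ have the following properties.*

(a) *There are at most $e^{P^2}$ closed sets.*

(b) *Rank is invariant under $W$. For $T\subseteq[m]$, the rank of subsets of $[\kappa]^T\times\prod_{i\notin T}[k_i]$ is invariant under permutations of the slots in $T$.*

(c) *The complement of every slice is closed.*

(d) *If $Q$ is a box and $\mu_Q(Z)<1/P$, then $Q\setminus Z$ spans $Q$.*

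*Proof.* (a) Choosing points greedily, every set is spanned by at most $P$ of its points. Also $|\Omega|+1\le e^{\sum k_i}\le e^P$.

(b) Take the bound vectors $\mathbf s_i\otimes\mathbf v_{i,a}$ as parameters, which is an invertible linear change. Because these vectors are summed, each stated permutation is realized by permuting parameters.

(c) The Jacobian block $\partial F_u/\partial\mathbf v_{i,a}$ vanishes when $u_i\ne a$. When $u_i=a$, it is nonzero for almost every $\theta$.

(d) Let $R\subseteq Q$ span $Q$, with $|R|\le P$. For uniform $\sigma\in\prod_i\operatorname{Sym}(Q_i)$, we have $\mathbb E|\sigma R\cap Z|<1$. So some $\sigma R$ avoids $Z$, and $r(\sigma R)=r(Q)$ by (b). ∎

### A.2 Fits preserve rank

**Lemma 2.** *For almost every $\theta$, the following holds. If $S$ spans $\Omega$ and $(e,\theta')$ is a fit of $S$, then $r'(e(A))=r(A)$ for all $A\subseteq S$.*

*Proof.* There are finitely many pairs $(S,e)$. It suffices to prove the rank identity for a pair that admits a fit on a set of $\theta$ of positive measure. Put $D=r(\Omega)$, $f=F_S$ and $f'=(F'_{e(u)})_{u\in S}$. Then $f$ has rank $D$ almost everywhere, and $f'$ has rank at most $D$ everywhere.

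For either map, the set where the rank is $D$ is covered by countably many open sets, on each of which the map is a submersion onto an embedded $D$-manifold. The image under a smooth map of the set where its rank is below $D$ has zero $D$-dimensional Hausdorff measure [22, Theorem 3.4.3]. Submersions pull null sets back to null sets. Hence some manifold $M$ of $f$ and some manifold $M'$ of $f'$ intersect in a set of positive $D$-dimensional measure.

At a density point $x$ of this intersection in $M$, we have $T_xM=T_xM'$. Indeed, the local equations of $M'$ vanish on a subset of $M$ of density one at $x$, so their differentials vanish on $T_xM$.

By Fubini's theorem, we can choose $x$ to have a preimage, in each of the two open sets, at which all sub-Jacobians have maximal rank. The projection of the common tangent space onto the coordinates indexed by $A$ then has dimension both $r(A)$ and $r'(e(A))$. ∎

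## B Proofs of theoretical results

Sections B.1 to B.5 assume $\kappa\ge7$ and $4P\le\kappa^m$. In particular $m\ge2$ and $P\ge14$.

For a permutation $h$ of a box, $\operatorname{supp}h$ is the set of points it moves and $|h|$ is their fraction. The metric $\operatorname{dist}(h,h')=|h^{-1}h'|$ is bi-invariant. We write $[h,h']=hh'h^{-1}h'^{-1}$.

We use two classical facts [18]. Let $\Delta=\operatorname{supp}h\cap\operatorname{supp}h'$. First,

$$\operatorname{supp}[h,h']\subseteq\Delta\cup h\Delta\cup h'\Delta. \tag{1}$$

Second, if $\Delta$ is a single point, then $[h,h']$ is a 3-cycle.

Let $\mathrm{kl}$ denote binary relative entropy, and put $c=\inf_{k\ge7}\mathrm{kl}(0.3\,\|\,2/k)/\log k$. Every term is positive and the terms tend to $0.3$, so $c>0$. Fix

$$
C_0=\max(3,2/c),\qquad \eta=\frac3{4P},\qquad \ell_0=20P^2+1,\qquad L=\lceil2\ell_0P^{C_0\rho}\rceil .
$$

### B.1 Approximate symmetries cannot be small

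For a permutation $h$ of a box $Q$, the **defect** $\delta_{Q,\ell}(h)$ is the probability that $\ell$ independent uniform points of $Q$ contain a subset $A$ with $r(hA)\ne r(A)$. Permutations preserve the uniform measure, so

$$
\delta_{Q,\ell}(h^{-1})=\delta_{Q,\ell}(h),\qquad 
\delta_{Q,\ell}(hh')\le\delta_{Q,\ell}(h)+\delta_{Q,\ell}(h'),\qquad 
\delta_{Q,\ell}(h)\le\ell|h| .
$$

The permutations in Lemma 1(b) have defect zero. Write $\delta=\delta_{\Omega,L}$.

If $h\in\operatorname{Sym}(\Omega)$ preserves a box $Q$ with $\mu(Q)\ge P^{-C_0\rho}$, then

$$\delta_{Q,\ell_0}(h|_Q)\le2\delta(h). \tag{2}$$

Indeed, by Markov's inequality for the waiting time, $L$ draws include $\ell_0$ points of $Q$ with probability at least $1/2$. Given this event, the first $\ell_0$ of them are independent and uniform in $Q$.

**Lemma 3.** *Let $Q$ be a box with all sides at least $7$, and let $\ell\ge\ell_0$. If $h\in\operatorname{Sym}(Q)$ and $|h|\le\eta$, then $|h|\le2\delta_{Q,\ell}(h)$.*

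*Proof.* The first draw $u$ is moved with probability $|h|$. Condition on such a $u$, and choose $i$ with $a:=(hu)_i\ne u_i$. The box $Y=\{x\in Q:x_i\ne a\}$ contains $u$, and $\mu_Q(Y)\ge6/7$.

Let $R$ collect the later draws that fall in $Y\setminus\operatorname{supp}h$. While $R$ does not span $Y$, Lemma 1(d) gives $\mu_Y(Y\setminus\operatorname{cl}R)\ge1/P$. The next draw therefore increases $r(R)$ with probability at least

$$\frac6{7P}-\frac3{4P}>\frac1{10P}.$$

At most $P$ increases are possible, so the expected time to span $Y$ is at most $10P^2$. Thus $R$ spans $Y$ within $20P^2$ draws with probability at least $1/2$.

In that case $r(R\cup\{u\})=r(R)$. On the other hand, $h(R\cup\{u\})=R\cup\{hu\}$ has rank greater than $r(R)$, by Lemma 1(c). ∎

### B.2 Entangling a few slots has a large defect

**Lemma 4.** *Let $H_i\subset[k_i]$ with $|H_i|\le3$. Put $I=\{i:H_i\neq\emptyset\}$, and suppose $\prod_{i\in I}k_i\le P^{C_0}$. If $\gamma\in\operatorname{Sym}(\Omega)\setminus W$ commutes with $\prod_i\operatorname{Sym}([k_i]\setminus H_i)$, then $\delta(\gamma)\ge P^{-3C_0}/320$.*

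*Proof.* We begin with an observation. Suppose a permutation commutes with $\operatorname{Sym}([k_j])$ for all $j$ outside a set $K$. It preserves the slices of those slots, because a slice is the intersection of the supports of two swaps. By transitivity, it is a permutation of $\prod_{i\in K}[k_i]$ times the identity.

**Step 1: confining the support.** For $i\in I$, choose $b_i\notin H_i$ and put $H_i^+=H_i\cup\{b_i\}$. Call the swaps $(a\ b_i)$ with $a\in H_i$ *marked*. Together with $\operatorname{Sym}([k_i]\setminus H_i)$, they generate $\operatorname{Sym}([k_i])$.

There are marked swaps $\tau,\tau'$ in different slots with $[[\gamma,\tau],\tau']\ne1$. Otherwise, the observation gives $[\gamma,\tau]\in\operatorname{Sym}([k_i])$ for every marked $\tau$ in slot $i$. Then $\gamma$ normalizes every $\operatorname{Sym}([k_i])$. It therefore permutes the orbits of $\prod_{j\ne i}\operatorname{Sym}([k_j])$, which are the slices of slot $i$. This forces $\gamma\in W$, a contradiction.

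Start from this double commutator. As long as the current element fails to commute with a marked swap in a slot not yet used, replace it by its commutator with that swap.

Until slot $j$ is used, the current element $\tilde\gamma$ commutes with $\operatorname{Sym}([k_j]\setminus H_j)$, so it preserves $\{u:u_j\in H_j^+\}$. For marked $\tau$ in slot $j$, the element $[\tilde\gamma,\tau]=(\tilde\gamma\tau\tilde\gamma^{-1})\tau$ is thus supported in this set. Writing it as $\tilde\gamma(\tau\tilde\gamma^{-1}\tau)$ shows that it keeps the earlier support restrictions.

We end with a set $I'\subseteq I$ of at least two used slots, and an element $\gamma'\neq1$ that commutes with the symmetric groups of all other slots. By the observation, $\gamma'$ is a permutation of $\prod_{i\in I'}[k_i]$. It is supported in $\prod_{i\in I'}H_i^+$, and $\delta(\gamma')\le2^{|I|}\delta(\gamma)$.

**Step 2: a controlled 3-cycle.** Work in $\prod_{i\in I'}[k_i]$ and pick $x\in\operatorname{supp}\gamma'$. Since $|H_i^+|\le4$ and $k_i\ge7$, some $\sigma\in W$ fixes $x$ and satisfies $\sigma_iH_i^+\cap H_i^+=\{x_i\}$ for all $i\in I'$. The supports of $\gamma'$ and $\sigma\gamma'\sigma^{-1}$ meet only in $x$, so their commutator is a 3-cycle.

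Write this 3-cycle as $(y\ z\ z')$, rotated so that $y_i\notin\{z_i,z'_i\}$ for some slot $i$. Conjugating by two swaps of $y_i$ with unused values gives $(y'\ z\ z')$ and $(y''\ z\ z')$, where $y,y',y''$ differ only in slot $i$. These three 3-cycles generate an alternating group of order 60, which contains $(y\ y'\ y'')$.

For a 3-cycle $\alpha$ of $[5]$ and a set of slots $K\not\ni i$, define $\Gamma(\alpha;K)$ as follows. It applies $\alpha$ to slot $i$ when $u_j=1$ for all $j\in K$, and otherwise does nothing. After conjugating in $W$, we have obtained, for the nonempty set $K=I'\setminus\{i\}$ and every such $\alpha$,

$$\delta(\Gamma(\alpha;K))\le240\cdot2^{|I|}\delta(\gamma).$$

**Step 3: spreading the control.** Choose a smallest $T\supseteq I'$ with $\kappa^{|T|}\ge4P$. Then $\kappa^{|T|}\le\max(4P\kappa,P^{C_0})=P^{C_0}$. The box $Q=[\kappa]^T\times\prod_{j\notin T}[k_j]$ has $\mu(Q)\ge\kappa^{-\rho|T|}\ge P^{-C_0\rho}$, and it is preserved by $\Gamma(\alpha;K)$.

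On $Q$, Lemma 1(b) lets us move $K$ to any subset of $T\setminus\{i\}$ of the same size without changing the defect. If $\alpha$ and $\alpha'$ share exactly one point, then $[\alpha,\alpha']$ is a 3-cycle and

$$[\Gamma(\alpha;K_1),\Gamma(\alpha';K_2)]=\Gamma([\alpha,\alpha'];K_1\cup K_2).$$

At most $|T|$ such commutators, each at most quadrupling the bound on the defect, produce an element $\Gamma(\alpha;T\setminus\{i\})$. It moves a fraction $3\kappa^{-|T|}\le\eta$ of $Q$. Lemma 3 and (2) give

$$
3P^{-C_0}\le2\cdot4^{|T|}\cdot2\cdot240\cdot2^{|I|}\,\delta(\gamma)\le960\,P^{2C_0}\delta(\gamma).\qquad∎
$$

### B.3 A descent step

**Lemma 5.** *There is an absolute constant $C_1$ such that, if $h\in\operatorname{Sym}(\Omega)$ has $|h|>\eta$ and $\delta(h)\le P^{-C_1\rho}$, then at least one of the following holds.*

(i) *Some swap $\tau$ satisfies $\eta<|[h,\tau]|\le0.9|h|$.*

(ii) *Some $\xi\in W$ satisfies $\operatorname{dist}(h,\xi)\le2\delta(h)$.*

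*Proof.* Suppose that (i) fails.

**Step 1: few values are heavy.** Let $q_i$ be the law of $u_i$ for $u$ uniform in $\operatorname{supp}h$. Let $b_i$ minimize $q_i$, and put

$$H_i=\{a\ne b_i:q_i(a)+q_i(b_i)>0.3\}.$$

Write $x=q_i(b_i)\le1/7$. If $|H_i|\ge4$, then $1\ge4(0.3-x)+(k_i-4)x\ge1.2-x>1$. Hence $|H_i|\le3$.

Let $I=\{i:H_i\ne\emptyset\}$. For $i\in I$, some pair of values has mass above $0.3$, against $2/k_i$ under the uniform law. By data processing, $D_{\mathrm{KL}}(q_i\|\mathrm{unif})\ge c\log k_i$. Subadditivity of entropy gives

$$\sum_iD_{\mathrm{KL}}(q_i\|\mathrm{unif})\le\log(1/|h|)\le2\log P.$$

Therefore $\prod_{i\in I}k_i\le P^{C_0}$.

**Step 2: approximate commutation.** Let $\tau=(a\ b_i)$ with $a\notin H_i$. By (1), $|[h,\tau]|\le0.9|h|$. Since (i) fails, $|[h,\tau]|\le\eta$, and Lemma 3 improves this to $4\delta(h)$.

Every element $\lambda$ of $\Lambda=\prod_i\operatorname{Sym}([k_i]\setminus H_i)$ is a product of at most $3P$ such swaps. Thus

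$$\operatorname{dist}(\lambda^{-1}h\lambda,h)\le12P\delta(h). \tag{3}$$

**Step 3: rounding.** Every orbit of $\Lambda$ has measure at least $P^{-C_0}$. For large $C_1$, (3) shows that each orbit contains a point $u$ at which $\lambda^{-1}h\lambda u$ takes one value for more than half of all $\lambda\in\Lambda$.

For uniform $\lambda$, the law of $\lambda^{-1}h\lambda(\lambda_0u)$ is the image under $\lambda_0$ of the law of $\lambda^{-1}h\lambda u$. So a strict majority value $\gamma(u)$ exists at every $u$, and $\gamma$ commutes with $\Lambda$. The map $\gamma$ is injective, because at any two points it agrees with a common permutation $\lambda^{-1}h\lambda$.

By (3) and Markov's inequality, $\operatorname{dist}(\gamma,h)\le24P\delta(h)$. Hence $\delta(\gamma)\le(1+24PL)\delta(h)$. For large $C_1$, Lemma 4 gives $\gamma\in W$, and also $|\gamma^{-1}h|\le\eta$. Lemma 3 applied to $\gamma^{-1}h$ now gives (ii). ∎

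### B.4 Stability of the product structure

For a bijection $\pi$ of $\Omega$, let $\delta'(\pi)$ be the probability that $L$ independent uniform points contain a subset $A$ with $r'(\pi A)\ne r(A)$.

**Proposition 2.** *There is an absolute constant $C_2$ such that, if $\delta'(\pi)\le\varepsilon\le P^{-C_2\rho}$, then $\operatorname{dist}(\pi,\omega)\le8P\varepsilon$ for some relabeling $\omega$.*

*Proof.* Take $C_2$ so large that $16P^8\varepsilon<\min(P^{-C_1\rho},P^{-2})$. For a swap $\tau$, put $h^\tau=\pi^{-1}\tau\pi$. Since $\tau$ preserves $r'$, we have $\delta(h^\tau)\le2\varepsilon$.

**Step 1: swaps correspond to swaps.** We show by downward induction on $k$ that every swap $\tau$ of size $k$ has a swap $\tau^*$ of size $k$ with $\operatorname{dist}(h^\tau,\tau^*)\le4\varepsilon$.

Distinct elements of $W$ are at distance at least $2/P$. So on swaps of size above $k$, the map $*$ is injective and hence bijective. Swaps in different slots commute. It follows that $|[h^\tau,\sigma]|\le8\varepsilon$ for every swap $\sigma$ of size above $k$.

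Put $h_0=h^\tau$, so that $|h_0|=2/k>\eta$. While alternative (i) of Lemma 5 holds for $h_t$ with a swap $\tau_t$, put $h_{t+1}=[h_t,\tau_t]$. Since $\eta<|h_t|\le0.9^t$, this stops at a time $s$ with $2^s\le P^8$. For all $t\le s$ and all swaps $\sigma$ of size above $k$,

$$\delta(h_t)\le2^{t+1}\varepsilon,\qquad |[h_t,\sigma]|\le2^{t+3}\varepsilon<\eta .$$

The second bound follows by induction on $t$. It forces $\tau_t$ to have size at most $k$, so $\tau_t$ commutes with $\sigma$. Therefore $\operatorname{dist}(\sigma h_{t+1}\sigma,h_{t+1})\le2\operatorname{dist}(\sigma h_t\sigma,h_t)$.

Lemma 5 gives $\xi\in W$ with $\operatorname{dist}(h_s,\xi)\le2^{s+2}\varepsilon$. Since $|h_s|>\eta$, we have $\xi\ne1$. For $\sigma$ of size above $k$, the element $[\xi,\sigma]\in W$ moves a fraction at most $2^{s+4}\varepsilon<2/P$, so it is trivial. Hence $\xi$ acts only on slots with at most $k$ values, and $|\xi|\ge2/k$.

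Since $|h_s|\le0.9^s\cdot2/k$, we must have $s=0$, and so $|\xi|\le2/k+4\varepsilon$. A nontrivial element of $W$ acting only on slots with at most $k$ values is either a swap of size $k$ or moves a fraction at least $2/k+2/k^2$. So $\xi$ is the required swap.

**Step 2: slices correspond to slices.** A slice $B$ in a slot with $k$ values is the intersection of the supports of two swaps. By Step 1, $\pi^{-1}B$ differs by measure at most $8\varepsilon$ from the intersection of the supports of two distinct swaps of size $k$. Such an intersection is empty, has measure $4/k^2$, or is a slice. Since $\mu(B)=1/k$ and $k\ge7$, it is a slice $B^*$.

Two slices intersect in measure $1/k_i$ if they are equal, in measure $0$ if they are distinct and in the same slot, and in measure $1/(k_ik_j)$ otherwise. The map $B\mapsto B^*$ preserves measures and changes the measure of an intersection by at most $16\varepsilon$. So it preserves these three relations.

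Consequently $B^*=\omega^{-1}B$ for a single relabeling $\omega$. Summing the errors over the at most $P$ slices gives $\operatorname{dist}(\pi,\omega)\le8P\varepsilon$. ∎

### B.5 Proof of Theorem 1 (disentanglement from a parameter count)

Put $\varepsilon=P^{-C_2\rho}$.

**Step 1: a finite class of extensions.** A family of closed sets $Z_{j,b}$, indexed by $j\in[m]$ and $b\in[k_j]$, defines a partial map $\pi$ on $\Omega$. It is defined at $u$ when, for every $j$, exactly one $b$ satisfies $u\notin Z_{j,b}$, and then $\pi(u)_j=b$.

Let $\mathcal H$ be the class of these maps, and define $\mathcal H'$ in the same way from $r'$. By Lemma 1(a), each class has at most $e^{P^3}$ members.

**Step 2: the good event.** We use an Occam argument [23]. A pair $(\pi,\bar\pi)\in\mathcal H\times\mathcal H'$ *passes* an $L$-tuple if two conditions hold:

- $\bar\pi(\pi(u))$ is defined and equals $u$ at each point of the tuple;
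- $r'(\pi A)=r(A)$ for each subset $A$ of the tuple.

Call the pair *bad* if it fails a uniform tuple with probability above $\varepsilon$.

Split the sample into $N'=\lfloor N/L\rfloor$ blocks of length $L$. The probability that some bad pair passes every block is at most $e^{2P^3-\varepsilon N'}$. By the waiting time argument of Lemma 3, each block spans $\Omega$ with probability at least $1/2$.

For large $C$, therefore, with probability at least $1-\beta$, the sample $S_0$ spans $\Omega$ and no bad pair passes every block. Assume this event, which does not depend on $\theta$.

**Step 3: approximate recovery.** Let $\theta$ lie outside the null set of Lemma 2, and let $(e,\theta')$ be a fit of some $S\supseteq S_0$. Then $e$ preserves ranks. Define

$$
Z_{j,b}=\operatorname{cl}\{u\in S_0:e(u)_j\ne b\},\qquad 
Z'_{i,a}=\operatorname{cl}'\{e(u):u\in S_0,\ u_i\ne a\}.
$$

Rank preservation and Lemma 1(c) give, for all $u\in S$,

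$$
u\in Z_{j,b}\ \Rightarrow\ e(u)_j\ne b,\qquad\quad e(u)\in Z'_{i,a}\ \Rightarrow\ u_i\ne a. \tag{4}
$$

For $u\in S_0$, the converses hold by definition. So the associated maps satisfy $\pi(u)=e(u)$ and $\bar\pi(e(u))=u$ on $S_0$. The pair $(\pi,\bar\pi)$ passes every block and is therefore not bad.

Thus $\Omega_0=\{u:\bar\pi(\pi(u))=u\}$ has measure at least $1-\varepsilon$, and $\pi$ is injective on it. Extend $\pi|_{\Omega_0}$ to a bijection $\tilde\pi$ of $\Omega$. Every tuple that is passed lies in $\Omega_0$, so $\delta'(\tilde\pi)\le\varepsilon$.

By Proposition 2, some relabeling $\omega$ agrees with $\pi$ outside a set of measure at most $(8P+1)\varepsilon<6/(7P)$. This construction used only $e|_{S_0}$.

**Step 4: exact recovery.** The box $Y_{j,b}=\{u:\omega(u)_j\ne b\}$ has measure at least $6/7$. Each of its points at which $\pi=\omega$ lies in $Z_{j,b}$. Since $Z_{j,b}$ is closed, Lemma 1(d) gives $Y_{j,b}\subseteq Z_{j,b}$.

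Now take any $u\in S$ and any $j$, and put $b=e(u)_j$. By (4), $u\notin Z_{j,b}$, so $\omega(u)_j=b$. Hence $e=\omega|_S$. ∎

### B.6 Proof of Theorem 2 (factors with few values)

We use two known results.

*Forster's bound* [20]. Let $M$ be a real $a\times b$ matrix with no zero entry. Every matrix with the same signs as $M$ has rank at least $\sqrt{ab}\,\min_{x,y}|M_{xy}|/\|M\|_{\mathrm{op}}$.

*The Hamming graph* [24, §9.2]. The graph on $[k]^m$ joining points at Hamming distance one has automorphism group $\operatorname{Aut}(\Omega)$. The orbits of this group on ordered pairs are the distance classes. Under it, $\mathbb R^\Omega=\bigoplus_{j=0}^mV_j$, where $V_j$ is the space of interactions of order exactly $j$. These spaces are irreducible and pairwise non-isomorphic, and $\dim V_j=\binom mj(k-1)^j$.

Let $G$ be the group of permutations of $\Omega$ that preserve $r$. By Lemma 1(b), it contains $\operatorname{Aut}(\Omega)$.

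**Step 1: a small invariant space.** Every $G$-invariant subspace is a sum of spaces $V_j$. So $V_1$ lies in a $G$-irreducible subspace $U=\bigoplus_{j\in\mathcal J}V_j$, with $0\notin\mathcal J$.

Fix a slice $B$, and put $M_{h,u}=\mathbf 1_{hB}(u)-1/k$ for $h\in G$ and $u\in\Omega$. The rows of $M$ lie in $U$. The symmetric matrix $M^{\mathsf T}M$ commutes with $G$, so it is scalar on $U$. Taking traces gives

$$\|M\|_{\mathrm{op}}^2=\frac{|G||\Omega|(k-1)}{k^2\dim U}.$$

The complement of each $hB$ is closed. At a generic $\theta$, there is therefore $\mathbf y_h\in\mathbb R^P$ with $J_u\mathbf y_h\ne0$ exactly when $u\in hB$. For small $t>0$, the matrix with entries $\|J_u\mathbf y_h\|^2-t$ has the signs of $M$ and has rank at most $P^2+1$. Forster's bound gives

$$\dim U\le(k-1)(P^2+1)^2<(k-1)^{m/3}.$$

Hence $1\le j<m/3$ for every $j\in\mathcal J$.

**Step 2: $G$ preserves adjacency.** Put $q=1/(k-1)\le1/2$. The orthogonal projector onto $V_j$ has entries

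$$k^{-m}\sum_{|T|=j}\ \prod_{i\in T}\big(k\mathbf 1[u_i=u'_i]-1\big).$$

At Hamming distance $x$, this is a fixed positive multiple of $\phi_j(x)=\mathbb E(-q)^X$. Here $X$ is the size of the intersection of a random $j$-subset of $[m]$ with a fixed $x$-subset.

For $j\in\mathcal J$, put $\alpha=j/m\in(0,1/3)$. Then $1-\phi_j(1)=(1+q)\alpha$, whereas

$$
1-\phi_j(2)\ge(1+q)\,2\alpha(1-\alpha),\qquad 
1-\phi_j(x)\ge(1-q^2)\big(1-(1-\alpha)^3\big)\quad(x\ge3).
$$

Both lower bounds exceed $(1+q)\alpha$. So the projector onto $U$ takes its largest off-diagonal value exactly at distance one. This projector is $G$-invariant, so $G$ preserves the Hamming graph, and $G=\operatorname{Aut}(\Omega)$.

**Step 3: conclusion.** For almost every $\theta$, the codes $e$ of any fit of $\Omega$ preserve ranks, by Lemma 2. By Lemma 1(c), $r(\{u,u'\})>r(\{u\})$ for $u\ne u'$, so $e$ is a bijection.

Relabelings preserve $r'$, so $e^{-1}\operatorname{Aut}(\Omega)e\subseteq G=\operatorname{Aut}(\Omega)$. Thus $e$ permutes the distance classes. The class at distance $x$ has $|\Omega|\binom mx(k-1)^x$ pairs. Since $m>3$ and $k\ge3$, no other class has the size of the class $x=1$. Hence $e$ preserves adjacency and is a relabeling. ∎

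## C Limitations

**Scope of the model.** The data must come from a generic member of an analytic HRR family, and the learner must have the correct slot sizes and no larger dimension. The experiments of [3] use piecewise linear units, spare slots and large networks, so they lie outside these hypotheses. Proposition 1 shows that some bound on the learner's size is unavoidable.

**Small factors.** Binary factors are not covered. Factors with three to six values are covered only for equal sizes and complete datasets.

**Quantitative aspects.** The exponent $C$ is large and has not been optimized. Corollary 2 gives no explicit tolerance. The results describe all solutions that reconstruct the data, and do not show that gradient descent finds one.
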